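# On the optimal Bayesian regret of noise-free optimization with infinitely smooth Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) seeks a small expected simple regret under a Gaussian process (GP) prior. With exact observations, the smallest achievable value has remained unknown even for the squared exponential (SE) kernel. In this paper, we determine it, up to a constant factor in the number of evaluations, for a class of infinitely smooth stationary kernels on every infinite compact domain. Let $w_n$ be the optimal worst-case interpolation error with $n$ points. First, we show that the lower confidence bound algorithm reaches expected regret $w_n^{\,n}$ with $\mathcal O(n)$ evaluations. Second, we show that every algorithm with $n$ evaluations has expected regret at least $w_n^{\mathcal O(n)}$. Third, on domains with interior in $\mathbb R^d$, we deduce that the optimal expected regret is $\exp(-\Theta(n^{1+1/d}\log n))$ for SE kernels and $\exp(-\Theta(n^{1+1/d}))$ for rational quadratic kernels. These rates are faster than exponential in every dimension.

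## 1. Introduction

Bayesian optimization (BO) is a standard approach to minimizing the output of an expensive deterministic simulator [13]. The objective $f$ is modeled as a sample of a Gaussian process (GP) on a compact set $\mathcal X\subset\mathbb R^d$. An algorithm selects $x_1,x_2,\dots\in\mathcal X$ sequentially and observes each $f(x_t)$ exactly. Its simple regret, and the optimal Bayesian regret, are
$$
r_n=\min_{t\le n}f(x_t)-f^*,\qquad R_n=\inf_{\text{algorithms}}\mathbb E\,r_n,\qquad\text{where } f^*=\min_{\mathcal X}f .
$$
Recommending an unobserved point costs one more evaluation, so this definition also covers algorithms that make a final recommendation.

The quantity $R_n$ is the value of the sequential decision problem that acquisition functions approximate. Determining it is the average-case complexity problem of global optimization, which Wasilkowski [27] pointed out to be unresolved even in simple instances. To the best of our knowledge, it is still open for the squared exponential (SE) kernel, even when $d=1$.

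Two lines of work bear on this question. The first treats $f$ as a fixed element of the reproducing kernel Hilbert space (RKHS). Bull [4] found the minimax rate for Matérn kernels. Subsequent work, part of it prompted by an open problem of Vakili [24], provides worst-case lower bounds [28] and sharp or nearly sharp guarantees for confidence bound methods [12] and expected improvement [25]. In this setting the regret is governed by the optimal interpolation error $w_n$, which is $\exp(-\Theta(n^{1/d}\log n))$ for the SE kernel. These analyses, and others for noise-free bandits such as [23], use the worst-case decay of the posterior standard deviation. Under a GP prior, that approach bounds $R_n$ only by a fixed power of $w_n$. Moreover, worst-case lower bounds do not apply to $R_n$.

The second line of work assumes a prior. Grünewälder et al. [11] proved polynomial bounds on the expected regret for Hölder kernels, with a lower bound for a specially constructed kernel. For Brownian motion, adaptive algorithms converge faster than any polynomial [6, 10], but they cannot converge exponentially [5]. For smooth priors, the closest result is that of de Freitas, Smola and Zoghi [7]. They obtained regret $\mathcal O(\exp(-\tau n/(\log n)^{d/4}))$ at a fixed confidence level, for sample paths that are well behaved near the optimum. Their constants depend on the path. The result therefore does not control the expectation, to which nearly degenerate paths contribute.

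In this paper, we consider stationary kernels whose spectral density decays like $\exp(-|\omega|^p)$ for some $p>0$. Our contributions are as follows.

First, we prove that the GP lower confidence bound (GP-LCB) algorithm satisfies $\mathbb E\,r_{Cn}\le w_n^{\,n}$ (Theorem 4.1). No assumption is made on the minimizer or on the shape of $\mathcal X$.

Second, we prove that $R_n\ge w_n^{\,Cn}$ (Theorem 4.2). Together, the two bounds determine the number of evaluations needed for expected regret $\varepsilon$ up to a constant factor (Theorem 4.3).

Third, we compute the rates on domains with interior (Theorem 4.4). For the SE kernel,
$$
R_n=\exp\!\big(-\Theta(n^{1+1/d}\log n)\big),
$$
and GP-LCB attains this rate without knowing the horizon. The exponent is larger, by a factor of order $n$, than the one obtained from the posterior variance alone.

The proofs rest on two estimates. One shows that the set of near-minimizers of a GP is very unlikely to contain many linearly independent evaluations. It is a continuous relative of the isolation lemma [17] and its higher-order versions [19], and it uses Minty's parametrization of monotone maps [15]. The other shows that, on an arbitrary set, a constant factor more evaluations raises the interpolation error to a fixed higher power. It adapts an argument of Bombieri, Skoda and Waldschmidt on functions with multiple zeros [3, 21, 26], with the Ohsawa–Takegoshi theorem [18] applied at a point as in [8].

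Section 2 describes the model, the algorithm and the background results. Section 3 proves the two estimates. Section 4 contains the regret bounds and rates. Section 5 specializes them to common kernels, and Section 6 concludes.

## 2. Bayesian optimization and lower confidence bound

### 2.1. Gaussian process

The following assumption is in force throughout.

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and infinite. The objective is a continuous sample of $GP(0,k)$ on $\mathcal X$, where $k(x,y)=\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega$ for an even probability density $\rho$. There are $p>0$ and $A\ge1$ such that, for all $\omega\in\mathbb R^d$ and $\Omega\ge0$,
$$
\rho(\omega)\ge A^{-1}e^{-A|\omega|^p},\qquad \int_{|\omega|>\Omega}\rho(\omega)\,d\omega\le A\,e^{-\Omega^p/A}. \tag{2.1}
$$

SE kernels satisfy (2.1) with $p=2$, and rational quadratic kernels satisfy it with $p=1$ (Section 5). We write $c,C$ for positive constants that may change from line to line. These constants, and the threshold in the phrase "for large $n$", depend only on $k$ and $\mathcal X$.

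Let $\mathcal H$ be the real Hilbert space of functions $u\in L^2(\rho)$ with $u(-\omega)=\overline{u(\omega)}$. Its inner product is $\langle u,v\rangle=\int u\bar v\rho$. The feature $\varphi(x)\in\mathcal H$ is the function $\omega\mapsto e^{i\omega\cdot x}$. Then $\langle\varphi(x),\varphi(y)\rangle=k(x,y)$, $\|\varphi(x)\|=1$ and $\|\varphi(x)-\varphi(y)\|\le C|x-y|$. For a finite set $Z\subset\mathbb R^d$, the posterior standard deviation given the values on $Z$ is
$$
\sigma_Z(x)=\operatorname{dist}\big(\varphi(x),\operatorname{span}\varphi(Z)\big).
$$

An algorithm chooses $x_{t+1}$ as a measurable function of the first $t$ observations and an independent random seed. Let $\mathcal F_t$ be the $\sigma$-algebra that these generate, and put $\sigma_t=\sigma_{\{x_1,\dots,x_t\}}$. Given $\mathcal F_t$, the value of $f$ at any $\mathcal F_t$-measurable point $x$ has law $\mathcal N(\mu_t(x),\sigma_t^2(x))$, where $\mu_t$ is the kernel interpolant of the data (see, e.g., [2]).

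### 2.2. Lower confidence bound

We use the acquisition function of [22], written for minimization. Ties are broken measurably.

**Algorithm 1 (GP-LCB).**

1. Choose deterministic parameters $\beta_t\ge0$. Set $\mu_0=0$ and $\sigma_0=1$.
2. For $t=0,1,\dots$, select $x_{t+1}\in\operatorname{argmin}_{x\in\mathcal X}\{\mu_t(x)-\sqrt{\beta_t}\,\sigma_t(x)\}$, observe $f(x_{t+1})$, and update the posterior.

### 2.3. Additional background

Our bounds are stated in terms of
$$
w_n=\inf_{Z\subset\mathcal X,\ |Z|\le n}\ \max_{x\in\mathcal X}\sigma_Z(x).
$$
Suppose that the Gram matrix of $\varphi(y_1),\dots,\varphi(y_N)$ has eigenvalues $\nu_1\ge\dots\ge\nu_N$. By the Eckart–Young theorem, every subspace $V$ of dimension at most $m$ satisfies
$$
\sum_{j=1}^N\operatorname{dist}(\varphi(y_j),V)^2\ge\sum_{i>m}\nu_i. \tag{2.2}
$$
Distinct points have linearly independent features because $\rho>0$. Hence (2.2) gives $w_n>0$.

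**Remark 2.2.** The minimax regret of deterministic algorithms on the unit ball of the RKHS lies between $w_n$ and $2w_{n-1}$. For the lower bound, run the algorithm on the zero function. Some function of unit norm vanishes at the $n$ chosen points and has minimum at most $-w_n$. For the upper bound, evaluate a nearly optimal design of size $n-1$, and then a minimizer of the interpolant.

The next notion is a version of the eluder dimension [20].

**Definition 2.3.** A sequence $y_1,\dots,y_N$ is *$s$-independent* if $\sigma_{\{y_1,\dots,y_{j-1}\}}(y_j)>s$ for every $j$. For $U\subset\mathbb R^d$, let $D(U,s)$ be the supremum of the lengths of $s$-independent sequences in $U$.

We will use two immediate properties.

- **(D1)** If $D(U,s)<\infty$, a longest $s$-independent sequence $Z$ in $U$ satisfies $\sigma_Z\le s$ on $U$.
- **(D2)** In any run of any algorithm, at most $D(U,s)$ indices $t$ satisfy both $x_{t+1}\in U$ and $\sigma_t(x_{t+1})>s$. Indeed, deleting the other points can only increase these standard deviations.

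Finally, we need a result from complex analysis. All integrals over $\mathbb C^d$ are with respect to Lebesgue measure.

**Lemma 2.4 (Ohsawa–Takegoshi).** Let $\psi$ be plurisubharmonic on $\mathbb C^d$ with $\psi(0)>-\infty$. There is an entire function $h$ with $h(0)=1$ and
$$
\int_{\mathbb C^d}|h(z)|^2e^{-\psi(z)}\prod_{j=1}^d(1+|z_j|^2)^{-2}\le C_d\,e^{-\psi(0)},
$$
where $C_d$ depends only on $d$.

*Proof.* The extension theorem of [18], applied to $\mathbb C^j$ and the hyperplane $\{z_j=0\}$, states the following. Let $\chi$ be plurisubharmonic, and let $g$ be holomorphic on the hyperplane with $\int_{z_j=0}|g|^2e^{-\chi}<\infty$. Then $g$ has an entire extension $\tilde g$ with
$$
\int_{\mathbb C^j}|\tilde g|^2e^{-\chi}(1+|z_j|^2)^{-2}\le C'\int_{z_j=0}|g|^2e^{-\chi},
$$
where $C'$ is absolute. For $j=1$, the last integral is evaluation at $0$. Start from $g=1$ and apply this for $j=1,\dots,d$, with $\chi=\psi(z_1,\dots,z_j,0,\dots,0)+2\sum_{i<j}\log(1+|z_i|^2)$. ∎

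## 3. Preliminary results

Section 3.1 records the decay of $w_n$. Sections 3.2 and 3.3 prove the two estimates described in the introduction.

### 3.1. Posterior variance properties

The first lemma is the determinant argument of [9].

**Lemma 3.1.** Let $V\subset\mathcal H$ have dimension at most $m$, where $m\ge1$. If $\operatorname{dist}(\varphi(x),V)\le a$ for all $x\in U$, then $D(U,\sqrt{2a})<2m$.

*Proof.* The Gram matrix of any $2m$ points of $U$ has trace $2m$. By (2.2), its $m$ smallest eigenvalues sum to at most $2ma^2$. The AM–GM inequality, applied to each half of the spectrum, bounds its determinant by $2^m(2a^2)^m=(2a)^{2m}$. The determinant is also the product of the $2m$ successive posterior variances. These therefore cannot all exceed $2a$. ∎

Define a deterministic greedy sequence by letting $z_i$ maximize $\sigma_{\{z_1,\dots,z_{i-1}\}}$ over $\mathcal X$, and let $b_i$ be the maximum value. Then $1=b_1\ge b_2\ge\dots>0$, and
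$$
w_n\le b_n,\qquad b_i\le s\ \text{ whenever } i>D(\mathcal X,s). \tag{3.1}
$$
Put
$$
\lambda(n)=\begin{cases}n^{p/d},&p\le1,\\ n^{1/d}\log n,&p>1.\end{cases}
$$
The next estimates are of a classical type; compare the entropy and small deviation bounds in [1, 14]. We include a proof under our assumption.

**Lemma 3.2.** For large $n$, $w_n\le b_n\le e^{-c\lambda(n)}$. If $\mathcal X$ has nonempty interior, then also $w_n\ge e^{-C\lambda(n)}$.

*Proof.* Let $\mathcal X$ lie in the ball of radius $R$ about the origin, and let $m=\lfloor(n/2)^{1/d}\rfloor$. Let $V$ be spanned by the functions $(i\omega)^\alpha\mathbf 1_{|\omega|\le\Omega}$ with $|\alpha|<m$, so that $\dim V\le m^d$. Taylor's formula and (2.1) give, for $x\in\mathcal X$,
$$
\operatorname{dist}(\varphi(x),V)\le(eR\Omega/m)^m+\sqrt A\,e^{-\Omega^p/(2A)}.
$$
If $p\le1$, take $\Omega=m/(e^2R)$. If $p>1$, take $\Omega=m^\gamma$ with $1/p<\gamma<1$. In both cases the right-hand side is at most $e^{-c\lambda(n)}$. Lemma 3.1 and (3.1) prove the first claim.

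For the second claim, let $\mathcal X$ contain a cube $y_0+[0,r]^d$ with $r\le1$. Now put $m=\lfloor n^{1/d}\rfloor+1$ and $\Delta=r/m$. Let $\nu$ be the least eigenvalue of the Gram matrix of the points $y_0+\Delta j$, for $j\in\{0,\dots,m-1\}^d$. Since $m^d>n$, (2.2) gives $w_n^2\ge\nu/m^d$. The quadratic form of this matrix is
$$
a\mapsto\int\Big|\sum_j a_je^{i\Delta\omega\cdot j}\Big|^2\rho(\omega)\,d\omega .
$$

If $p\le1$, restrict the integral to $[-\pi/\Delta,\pi/\Delta]^d$. Parseval's identity and (2.1) give $\nu\ge e^{-Cm^p}$.

If $p>1$, restrict the integral to $[0,1]^d$ and use $\rho\ge c$ there. The resulting matrix is a $d$-fold Kronecker power, so it suffices to treat one dimension. Let $P(\zeta)=\sum_{j<m}a_j\zeta^j$ have complex coefficients. For $u\in[0,1/m]$, the nodes $\zeta_l=e^{i\Delta(u+l/m)}$, $0\le l<m$, are at least $2\Delta/(\pi m)$ apart. The coefficients of each Lagrange basis polynomial thus have $\ell_1$ norm at most $(\pi m/\Delta)^m$. Consequently,
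$$
|a|^2\le m(\pi m/\Delta)^{2m}\sum_l|P(\zeta_l)|^2 .
$$
Integrating over $u$ gives $\int_0^1|P(e^{i\Delta\omega})|^2d\omega\ge e^{-Cm\log m}|a|^2$. Hence $\nu\ge e^{-Cm\log m}$, as required. ∎

### 3.2. Amplification of interpolation accuracy

Near-minimizers can form an irregular set, so we need an interpolation estimate that does not depend on geometry. The next lemma shows that multiple zeros on $Z$ force a band-limited function to be as small as a high power of $\sigma_Z$. Its constant does not depend on the number or positions of the points.

**Lemma 3.3.** There is a constant $C_0=C_0(d,p,A)$ with the following property. Let $Z\subset\mathbb R^d$ be finite, let $M\ge1$ be an integer, and put $\theta=d/M$. Let $G$ be entire on $\mathbb C^d$ with $|G(z)|\le e^{\Omega|\operatorname{Im}z|}$, where $\Omega\ge0$. Suppose that all derivatives of $G$ of order less than $M$ vanish on $Z$. Then
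$$
|G(x)|^{\theta}\le C_0\,e^{C_0(\theta\Omega)^p}\,\sigma_Z(x)\qquad\text{for all }x\in\mathbb R^d .
$$

*Proof.* By translation, we may assume that $x=0$. We may also assume that $G(0)\ne0$. Put $\tau=\theta\Omega$. Lemma 2.4 with $\psi=2\theta\log|G|$ gives an entire function $h$ with $h(0)=1$ and
$$
\int_{\mathbb C^d}|h|^2|G|^{-2\theta}\prod_j(1+|z_j|^2)^{-2}\le C|G(0)|^{-2\theta}. \tag{3.2}
$$
Near a point $y\in Z$, the function $|G(z)|^{-2\theta}$ is at least a positive multiple of $|z-y|^{-2d}$. This is not locally integrable in real dimension $2d$. Therefore (3.2) forces $h=0$ on $Z$.

Next, $|G(z)|^{-2\theta}\ge e^{-2\tau|\operatorname{Im}z|}$. We combine this with (3.2) and the sub-mean-value inequality for $|h|^2$ on the ball of radius $1/(1+\tau)$ about $z$. The result is
$$
|h(z)|\le C(1+\tau)^d|G(0)|^{-\theta}e^{\tau|\operatorname{Im}z|}\prod_j(1+|z_j|^2).
$$
Set $F(z)=h(z)\prod_j(\sin z_j/z_j)^4$ and $\tau'=\tau+4\sqrt d$. Then $F(0)=1$ and $F=0$ on $Z$. Since $|\sin\zeta/\zeta|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$,
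$$
|F(z)|\le C(1+\tau)^d|G(0)|^{-\theta}e^{\tau'|\operatorname{Im}z|}\prod_j(1+|z_j|)^{-2}.
$$
By the Paley–Wiener and Plancherel theorems, there is a function $v$ such that
$$
F(y)=\int_{|\omega|\le\tau'}v(\omega)e^{i\omega\cdot y}\,d\omega,\qquad \|v\|_{L^2(d\omega)}\le C(1+\tau)^d|G(0)|^{-\theta}.
$$
For any real coefficients $a_y$, the Cauchy–Schwarz inequality gives
$$
1=F(0)-\sum_{y\in Z}a_yF(y)\le\Big(\int_{|\omega|\le\tau'}\frac{|v|^2}{\rho}\Big)^{1/2}\Big\|\varphi(0)-\sum_{y\in Z}a_y\varphi(y)\Big\|.
$$
Minimizing over the coefficients and using (2.1), we obtain
$$
|G(0)|^\theta\le C(1+\tau)^de^{A(\tau+4\sqrt d)^p/2}\,\sigma_Z(0).
$$
The prefactor is at most $C_0e^{C_0\tau^p}$ for a suitable $C_0$. ∎

**Proposition 3.4.** There are an integer $K\ge2$ and $\eta_0\in(0,1)$, depending only on $d,p,A$, such that the following holds for $0<\eta\le\eta_0$ and $U\subset\mathbb R^d$. If a finite set $Z$ satisfies $\sigma_Z\le\eta$ on $U$, then $D(U,\eta^{16})\le K|Z|$. In particular,
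$$
D(U,\eta^{16})\le K\,D(U,\eta), \tag{3.3}
$$
and, for large $n$,
$$
D(\mathcal X,w_n)\le Kn. \tag{3.4}
$$

*Proof.* If $Z$ is empty, then so is $U$, and there is nothing to prove. Fix $M$ so large that $\theta=d/M$ satisfies $\theta\le1/66$ and $66AC_0\theta^p\le1/4$. Define $\Omega$ by $\Omega^p=66A\log(1/\eta)$, and let $\varphi_\Omega(x)=\varphi(x)\mathbf 1_{|\omega|\le\Omega}$. By (2.1),
$$
\|\varphi(x)-\varphi_\Omega(x)\|\le\sqrt A\,\eta^{33}.
$$
Let $V$ be the span of the functions $(i\omega)^\alpha\varphi_\Omega(y)$ with $y\in Z$ and $|\alpha|<M$. Its dimension is at most $M^d|Z|$. For a unit vector $u\in\mathcal H$ orthogonal to $V$, the function
$$
G(z)=\int_{|\omega|\le\Omega}e^{i\omega\cdot z}\,\overline{u(\omega)}\rho(\omega)\,d\omega
$$
satisfies the hypotheses of Lemma 3.3. Hence, for $x\in U$ and $\eta\le C_0^{-4}$,
$$
|\langle\varphi_\Omega(x),u\rangle|=|G(x)|\le(C_0\eta^{3/4})^{1/\theta}\le\eta^{1/(2\theta)}\le\eta^{33}.
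$$
Taking the supremum over $u$ shows that
$$
\operatorname{dist}(\varphi(x),V)\le(1+\sqrt A)\eta^{33}\le\eta^{32}/2
$$
on $U$, provided that $\eta_0$ is small enough. Lemma 3.1 proves the claim with $K=2M^d$.

Inequality (3.3) follows from (D1). For (3.4), take $\eta=w_n^{1/16}$. For large $n$ we have $w_n<\eta\le\eta_0$, so some $Z$ with $|Z|\le n$ satisfies $\sigma_Z\le\eta$ on $\mathcal X$. ∎

Derivatives serve only to construct the comparison space $V$. The algorithm never observes them.

### 3.3. Characterizations of near-minimizers

We expand $f$ in the Newton basis [16] of the greedy sequence. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $\varphi(z_1),\varphi(z_2),\dots$, and put $\varphi_i(x)=\langle\varphi(x),e_i\rangle$. Then $|\varphi_i|\le b_i$ on $\mathcal X$. By Lemma 3.2,
$$
B:=\sum_{i\ge1}\sqrt{b_i}<\infty .
$$
Since $b_i\to0$, we have $\varphi(x)=\sum_i\varphi_i(x)e_i$ on $\mathcal X$. We may therefore realize the prior as
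$$
f=\sum_{i\ge1}g_i\varphi_i,\qquad g_i\ \text{i.i.d. }\mathcal N(0,1). \tag{3.5}
$$
The series converges uniformly on $\mathcal X$ almost surely, because $\mathbb E\sum_i b_i|g_i|\le B$.

**Lemma 3.5.** We have $\mathbb E\|f\|_\infty^2\le B^2$. For every $a\in(0,1)$ there is a deterministic set $\Gamma\subset\mathcal X$ with $|\Gamma|\le Ca^{-d}$ and $\mathbb E[\min_\Gamma f-f^*]\le B\sqrt{2a}$.

*Proof.* The first claim is Minkowski's inequality. Since $\varphi$ is Lipschitz, there is a set $\Gamma$ of the stated size such that every $x\in\mathcal X$ has a point $y\in\Gamma$ with $\|\varphi(x)-\varphi(y)\|\le a$. For such a pair,
$$
|\varphi_i(x)-\varphi_i(y)|\le\min\{2b_i,a\}\le\sqrt{2ab_i}.
$$
Thus $\min_\Gamma f-f^*\le\sum_i|g_i|\sqrt{2ab_i}$, and we take expectations. ∎

Let $S_\varepsilon=\{x\in\mathcal X:f(x)\le f^*+\varepsilon\}$. A union bound over the locations of near-minimizers would be too costly. The next proof avoids it by a volume argument.

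**Proposition 3.6.** For all $\varepsilon,\eta>0$ and all integers $N\ge1$,
$$
\mathbb P\{D(S_\varepsilon,\eta)>N\}\le\big(B\sqrt{8\varepsilon}/\eta\big)^N .
$$

*Proof.* For $I\subset\mathbb N$ with $|I|=N$, let $\varphi_I=(\varphi_i)_{i\in I}$. Let $P_I\subset\mathbb R^N$ be the convex hull of $\varphi_I(S_\varepsilon)$. We first show that
$$
\mathbb E\operatorname{vol}(P_I)\le\prod_{i\in I}\sqrt{8\varepsilon b_i}. \tag{3.6}
$$

Condition on $(g_i)_{i\notin I}$, and regard $f$, $S_\varepsilon$ and $P_I$ as functions of $g=(g_i)_{i\in I}$. If $x\in S_\varepsilon(g)$ and $x'\in S_\varepsilon(g')$, then
$$
f_g(x)\le f_g(x')+\varepsilon,\qquad f_{g'}(x')\le f_{g'}(x)+\varepsilon .
$$
Adding these inequalities and passing to convex hulls gives
$$
(g-g')\cdot(u-u')\le2\varepsilon\qquad\text{for }u\in P_I(g),\ u'\in P_I(g'). \tag{3.7}
$$

Let $\Lambda=\operatorname{diag}(1/b_i)_{i\in I}$ and $Q(g)=g-\Lambda P_I(g)$. Then $Q(g)\subset g+[-1,1]^N$. The set $\{(g,y):y\in Q(g)\}$ is closed, by compactness of $\mathcal X$ and Carathéodory's theorem.

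Suppose that $y\in Q(g)\cap Q(g')$. Then $g-g'=\Lambda(u-u')$ for some $u,u'$ as in (3.7), and so
$$
\sum_{i\in I}b_i(g_i-g_i')^2\le2\varepsilon .
$$
For fixed $y$, the set $\{g:y\in Q(g)\}$ therefore lies in a box with side lengths $\sqrt{2\varepsilon/b_i}$. It also lies in $y+[-1,1]^N$. The standard normal density $\phi$ satisfies
$$
\int_{\mathbb R}\sup_{|t-s|\le1}\phi(t)\,ds=1+2\phi(0)<2 .
$$
By Tonelli's theorem,
$$
\mathbb E_g\operatorname{vol}Q(g)=\int_{\mathbb R^N}\mathbb P_g\{y\in Q(g)\}\,dy\le2^N\prod_{i\in I}\sqrt{2\varepsilon/b_i}.
$$
Since $\operatorname{vol}P_I(g)=\operatorname{vol}Q(g)\prod_{i\in I}b_i$, this proves (3.6).

Now suppose that $y_0,\dots,y_N\in S_\varepsilon$ are $\eta$-independent. Each vector $v_j=\varphi(y_j)-\varphi(y_0)$ is at distance greater than $\eta$ from the span of $v_1,\dots,v_{j-1}$. The Gram determinant of $v_1,\dots,v_N$ thus exceeds $\eta^{2N}$. By the Cauchy–Binet formula, this determinant equals $\sum_{|I|=N}\Delta_I^2$, where
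$$
\Delta_I=\det\big(\varphi_i(y_j)-\varphi_i(y_0)\big)_{i\in I,\,1\le j\le N}.
$$
The simplex with vertices $\varphi_I(y_0),\dots,\varphi_I(y_N)$ lies in $P_I$, so $|\Delta_I|\le N!\operatorname{vol}P_I$. Therefore
$$
\eta^N<\sum_I|\Delta_I|\le N!\sum_I\operatorname{vol}P_I .
$$
By (3.6), the expectation of the right-hand side is at most
$$
(8\varepsilon)^{N/2}\,N!\sum_{|I|=N}\prod_{i\in I}\sqrt{b_i}\le(B\sqrt{8\varepsilon})^N.
$$
Markov's inequality completes the proof. ∎

## 4. Regret analysis

Theorem 4.1 bounds the regret of GP-LCB, and Theorem 4.2 gives a lower bound for all algorithms. Theorem 4.3 combines them on arbitrary compact domains. Theorem 4.4 gives explicit rates on domains with interior. Throughout, $K$ is the constant of Proposition 3.4.

### 4.1. Upper bound for GP-LCB

As in [4, 20], we count the steps at which the posterior standard deviation exceeds a given level. Here the count is restricted to the random sets $S_\varepsilon$, and the level is squared from one stage to the next. Propositions 3.4 and 3.6 make the resulting bounds decrease geometrically.

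**Theorem 4.1.** Let $C_1=130K+2$, and let $n$ be large. Suppose that
$$
56\,d\,n\log(1/w_n)\le\beta_t\le w_n^{-1/2}\qquad\text{for }n\le t<C_1n. \tag{4.1}
$$
Then GP-LCB satisfies
$$
\mathbb P\{r_{C_1n}>w_n^{2n}\}\le Cn\,w_n^{4n},\qquad \mathbb E\,r_{C_1n}\le w_n^{\,n}.
$$
The range in (4.1) is nonempty for large $n$.

*Proof.* By Lemma 3.2, $\log(1/w_n)$ grows at least as fast as a positive power of $n$. This proves the last assertion.

Write $w=w_n$, $T=C_1n$, $\delta=w^{4n}$ and $J=\lceil\log_2(4n)\rceil$. For $0\le j\le J$, set
$$
s_j=w^{2^j},\qquad\varepsilon_j=s_j^{1/2},\qquad\eta_j=s_j^{1/8},\qquad N_j=\lceil64n/2^j\rceil .
$$
Note that $\delta^2<s_J\le\delta$, and that $s_{j+1}=\eta_j^{16}$ for $j<J$.

**Step 1: three events.** Take $\Gamma$ from Lemma 3.5 with $a=\delta^6$. Let $E_1$ be the event that $\min_\Gamma f\le f^*+\delta^2$. By Markov's inequality, $\mathbb P(E_1^c)\le\sqrt2B\delta$.

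Let $E_2$ be the event that
$$
|f(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\sigma_t(x)\quad\text{for all }n\le t<T\text{ and }x\in\Gamma\cup\{x_{t+1}\}.
$$
Each of these points is $\mathcal F_t$-measurable. Each inequality thus fails with probability at most $e^{-\beta_t/2}\le\delta^{7d}$. Since $|\Gamma|\le C\delta^{-6d}$, we get $\mathbb P(E_2^c)\le Cn\delta$.

Let $E_3$ be the event that $D(S_{\varepsilon_j},\eta_j)\le N_j$ for all $0\le j<J$. By Proposition 3.6, for large $n$ the $j$-th condition fails with probability at most
$$
\big(\sqrt8\,B\,s_j^{1/8}\big)^{N_j}\le s_j^{N_j/16}\le w^{4n}=\delta .
$$
Hence $E=E_1\cap E_2\cap E_3$ satisfies $\mathbb P(E^c)\le Cn\delta$. We work on $E$ in Steps 2 and 3.

**Step 2: small variance implies near-optimality.** For $n\le t<T$, the selection rule gives
$$
\begin{aligned}
f(x_{t+1})&\le\mu_t(x_{t+1})+\sqrt{\beta_t}\,\sigma_t(x_{t+1})\\
&\le\min_{x\in\Gamma}\{\mu_t(x)-\sqrt{\beta_t}\,\sigma_t(x)\}+2\sqrt{\beta_t}\,\sigma_t(x_{t+1})\\
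&\le f^*+\delta^2+2w^{-1/4}\sigma_t(x_{t+1}).
\end{aligned}
$$
For $j\le J$ we have $\delta^2\le s_j\le w$. For large $n$, also $s_j+2s_j^{3/4}\le s_j^{1/2}$. Therefore
$$
\sigma_t(x_{t+1})\le s_j\quad\Longrightarrow\quad x_{t+1}\in S_{\varepsilon_j}. \tag{4.2}
$$

**Step 3: counting.** Consider the indices $n\le t<T$. By (D2) and (3.4), at most $Kn$ of them satisfy $\sigma_t(x_{t+1})>s_0$. For $j<J$, combine (4.2), (D2) and (3.3). The number of indices with $s_{j+1}<\sigma_t(x_{t+1})\le s_j$ is at most
$$
D(S_{\varepsilon_j},\eta_j^{16})\le K\,D(S_{\varepsilon_j},\eta_j)\le KN_j .
$$
In total, the number of indices with $\sigma_t(x_{t+1})>s_J$ is at most
$$
Kn+K\sum_{j<J}N_j\le K(129n+J)\le130Kn<T-n .
$$
Some index therefore has $\sigma_t(x_{t+1})\le s_J$. By (4.2), $r_T\le\varepsilon_J\le w^{2n}$ on $E$. This proves the probability bound.

**Step 4: expectation.** We always have $r_T\le2\|f\|_\infty$. The Cauchy–Schwarz inequality and Lemma 3.5 give
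$$
\mathbb E\,r_T\le w^{2n}+2B\sqrt{Cn\delta}\le C\sqrt n\,w^{2n}\le w^n
$$
for large $n$. ∎

### 4.2. Lower bound for all algorithms

**Theorem 4.2.** For large $n$, every algorithm, possibly adaptive and randomized, satisfies $\mathbb E\,r_n\ge w_n^{5K^2n}$.

*Proof.* Write $w=w_n$. We first bound the probability that $f$ is almost flat. By (3.4) and repeated use of (3.3),
$$
D(\mathcal X,w^{16^j})\le K^{j+1}n\qquad(j\ge0).
$$
By (3.1), $b_i\le w^{16^j}$ whenever $i>K^{j+1}n$. Since $16^j\ge1+15j$,
$$
\sum_{i>K^2n}b_i\le\sum_{j\ge1}K^{j+2}n\,w^{16^j}\le K^2nw\sum_{j\ge1}(Kw^{15})^j\le\frac w{16}
$$
for large $n$. The last step uses $nw_n\to0$.

By Markov's inequality, $\sum_{i>K^2n}b_i|g_i|\le w/8$ with probability at least $1/2$. Independently, each of the events $|g_i|\le w/(8B)$, for $i\le K^2n$, has probability at least $cw\ge w^2$. If all these events occur, (3.5) gives $\|f\|_\infty\le w/4$. Thus
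$$
\mathbb P\{\|f\|_\infty\le w/4\}\ge\tfrac12w^{2K^2n}. \tag{4.3}
$$

Now run the algorithm for $n$ steps. Let $x'$ be an $\mathcal F_n$-measurable maximizer of $\sigma_n$ over $\mathcal X$, so that $\sigma_n(x')\ge w$. Define
$$
E_0=\{|f(x_t)|\le w/4\text{ for all }t\le n\}\in\mathcal F_n,\qquad q=\mathbb P\{|f(x')|\le w/4\mid\mathcal F_n\}.
$$
For $P=\mathcal N(\mu,\sigma^2)$, $Q=\mathcal N(\mu+w,\sigma^2)$ and any interval $I$, the Cauchy–Schwarz inequality gives
$$
P(I)^2\le Q(I)\int(dP/dQ)^2\,dQ=e^{w^2/\sigma^2}P(I-w).
$$
Applying this to the posterior law of $f(x')$ with $I=[-w/4,w/4]$ yields
$$
\mathbb P\{f(x')\le-3w/4\mid\mathcal F_n\}\ge q^2/e .
$$
On $E_0\cap\{f(x')\le-3w/4\}$ we have $r_n\ge w/2$. By Jensen's inequality,
$$
\mathbb P\{r_n\ge w/2\}\ge e^{-1}\mathbb E[\mathbf 1_{E_0}q^2]\ge e^{-1}\big(\mathbb E[\mathbf 1_{E_0}q]\big)^2\ge e^{-1}\,\mathbb P\{\|f\|_\infty\le w/4\}^2 .
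$$
With (4.3), this gives $\mathbb E\,r_n\ge w^{4K^2n+1}/(8e)\ge w^{5K^2n}$ for large $n$. ∎

### 4.3. Optimal rates and comparison with the worst case

Let $N(\varepsilon)=\min\{n:R_n\le\varepsilon\}$ be the number of evaluations needed for expected regret $\varepsilon$.

**Theorem 4.3.** Let $m(\varepsilon)=\min\{n:w_n^{\,n}\le\varepsilon\}$. For all sufficiently small $\varepsilon$,
$$
\frac{m(\varepsilon)}{5K^2}\le N(\varepsilon)\le(130K+2)\,m(\varepsilon).
$$
The two factors do not depend on $\mathcal X$.

*Proof.* Both $m(\varepsilon)$ and $N(\varepsilon)$ tend to infinity as $\varepsilon\to0$, because $w_n$ and $R_n$ are positive. The upper bound is Theorem 4.1 with $n=m(\varepsilon)$.

For the lower bound, let $n=N(\varepsilon)$ and $n'=5K^2n$. Monotonicity of $w_n$ and Theorem 4.2 give $w_{n'}^{\,n'}\le w_n^{\,n'}\le R_n\le\varepsilon$. Hence $m(\varepsilon)\le n'$. ∎

**Theorem 4.4.** Suppose that $\mathcal X$ has nonempty interior. Let $r_n^{\rm LCB}$ be the regret of GP-LCB with $\beta_t=t^3$. For large $n$,
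$$
e^{-Cn\lambda(n)}\le R_n\le\mathbb E\,r_n^{\rm LCB}\le e^{-cn\lambda(n)} .
$$
In particular,
$$
\log(1/R_n)=\begin{cases}\Theta(n^{1+p/d}),&p\le1,\\ \Theta(n^{1+1/d}\log n),&p>1.\end{cases}
$$

*Proof.* By Lemma 3.2, $\log(1/w_n)=\Theta(\lambda(n))$. The lower bound follows from Theorem 4.2.

For the upper bound, let $m=\lfloor n/C_1\rfloor$. For large $m$,
$$
56\,d\,m\log(1/w_m)\le Cm^2\log m\le m^3,\qquad(C_1m)^3\le w_m^{-1/2}.
$$
Thus $\beta_t=t^3$ satisfies (4.1) with $m$ in place of $n$. Theorem 4.1 gives
$$
\mathbb E\,r_n^{\rm LCB}\le\mathbb E\,r_{C_1m}^{\rm LCB}\le w_m^{\,m}\le e^{-cn\lambda(n)}.\qquad∎
$$

**Remark 4.5.** By Remark 2.2, Theorem 4.4 says that the optimal Bayesian regret is the minimax regret raised to a power of order $n$. The proof of Theorem 4.2 explains this power. Every algorithm is defeated when order $n$ Gaussian coefficients are simultaneously as small as $w_n$. Theorem 4.1 shows that no other degeneracy, such as near ties, ridges or boundary minima, changes the order of the exponent. The lower bound concerns the expectation, and individual sample paths may be optimized faster.

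## 5. Illustrations for common kernels

An SE kernel with arbitrary positive length scales has a nondegenerate Gaussian spectral density, so (2.1) holds with $p=2$. The same is true when the spectral density is a finite even mixture of nondegenerate Gaussians, as for spectral mixture kernels.

A rational quadratic kernel has the form $\mathbb E\exp(-s|x-y|^2/2)$ with $s$ gamma distributed. Its spectral density is
$$
\rho(\omega)=\mathbb E\big[(2\pi s)^{-d/2}e^{-|\omega|^2/(2s)}\big].
$$
Restricting to $s\in[|\omega|+1,|\omega|+2]$ gives $\rho(\omega)\ge ce^{-C|\omega|}$. Moreover, $\rho$ is the law of $\sqrt s\,\xi$ for an independent standard normal vector $\xi$. The norm of this vector is at most $(s+|\xi|^2)/2$, which has an exponential moment. Hence (2.1) holds with $p=1$.

The table lists the resulting orders on any compact domain with interior, with $L=\log(1/\varepsilon)$. The third column follows by inverting Theorem 4.4. The fourth follows from Remark 2.2 and Lemma 3.2.

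| Kernel | $\log(1/R_n)$ | Evaluations for expected regret $\varepsilon$ | Evaluations for deterministic worst-case regret $\varepsilon$ |
|---|---|---|---|
| SE, spectral mixture | $n^{1+1/d}\log n$ | $(L/\log L)^{d/(d+1)}$ | $(L/\log L)^{d}$ |
| Rational quadratic | $n^{1+1/d}$ | $L^{d/(d+1)}$ | $L^{d}$ |
| $\rho(\omega)\propto e^{-\lvert\omega\rvert^p}$, $p<1$ | $n^{1+p/d}$ | $L^{d/(d+p)}$ | $L^{d/p}$ |

In every row and every fixed dimension, $o(\log(1/\varepsilon))$ evaluations suffice for expected regret $\varepsilon$.

## 6. Conclusions

We have determined the average-case complexity of noise-free global optimization, up to constant factors, for a class of GP priors that includes the SE and rational quadratic kernels. The characterization holds on every infinite compact domain, and GP-LCB attains it.

The results assume a known kernel, exact observations and exact minimization of the acquisition function. They are asymptotic in $n$ for fixed $d$, and our constants grow rapidly with $d$. The leading constant in the exponent remains open, as does the question of whether expected improvement attains the same rate.

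## References

1. F. Aurzada, I. Ibragimov, M. Lifshits and H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory Probab. Appl.* 53, 2009.
2. J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25, 2019.
3. E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.* 10, 1970.
4. A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12, 2011.
5. J. M. Calvin. A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* 383, 2007.
6. J. M. Calvin, M. Hefter and A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39, 2017.
7. N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
8. J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 1992.
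9. R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
10. J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
11. S. Grünewälder, J.-Y. Audibert, M. Opper and J. Shawe-Taylor. Regret bounds for Gaussian process bandit problems. *AISTATS*, 2010.
12. S. Iwazaki. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025.
13. D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
14. T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.
15. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
16. S. Müller and R. Schaback. A Newton basis for kernel spaces. *J. Approx. Theory* 161, 2009.
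17. K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
18. T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 1987.
19. H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
20. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
21. H. Skoda. Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques. *Lecture Notes in Math.* 578, 1977.
22. N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
23. S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
24. S. Vakili. Open problem: regret bounds for noise-free kernel-based bandits. *COLT*, 2022.
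25. E. Vazquez and S. Petit. Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. Preprint, 2026.
26. M. Waldschmidt. Propriétés arithmétiques de fonctions de plusieurs variables (II). *Lecture Notes in Math.* 578, 1977.
27. G. W. Wasilkowski. On average complexity of global optimization problems. *Math. Programming* 57, 1992.
28. W. Xu, Y. Jiang, E. T. Maddalena and C. N. Jones. Lower bounds on the noiseless worst-case complexity of efficient global optimization. *J. Optim. Theory Appl.*, 2024.
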